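# Optimal capacity gains via trans entanglement in classical interference channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement between a sender and its receiver does not increase the Shannon capacity of a classical channel. We determine how much can be gained on a classical interference channel with $K$ users when senders are also entangled with unintended receivers, a resource that Sen called trans entanglement.

Suppose independent bipartite sender–receiver states are allowed within each user and along the edges of a graph $\Gamma$ on the users. We prove that the supremum, over all discrete memoryless channels, of the factor by which the capacity region grows is exactly the fractional chromatic number of $\Gamma$.

For the complete graph, the sum capacity can also grow by a factor arbitrarily close to $K$, and no entangled state gives more. For all $K,L\ge2$ we construct a channel over which EPR pairs let every user send $L$ bits in one use with zero error. Without trans entanglement its sum capacity is at most $L+75K^3\log L$, even if the senders are entangled with one another and with their own receivers.

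Our channels have finite but extremely large alphabets. The outer bounds rest on a new entropy inequality derived from the magic square.

## 1 Introduction

In an interference channel, senders $A_1,\dots,A_K$ transmit independent messages to their respective receivers $B_1,\dots,B_K$ over a common medium. The senders cannot communicate with one another, and neither can the receivers. Classical schemes avoid interference, align it, treat it as noise, or decode part of it as in the Han–Kobayashi inner bound [8, 9].

Sen [18] proved an entanglement assisted Han–Kobayashi inner bound for quantum interference channels. He distinguished *cis* entanglement, shared between $A_j$ and $B_j$, from *trans* entanglement, shared between $A_i$ and $B_j$ for $i\ne j$. His theorem uses cis entanglement. He noted that a second inner bound is available with trans entanglement, but set that resource aside as unnatural. This leaves open what each kind of entanglement is worth. The question is sharpest for classical channels, where a single sender and receiver gain no Shannon capacity from entanglement [4].

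Several gains are known in related classical settings. Entanglement can help zero-error communication [6]. Entanglement between senders can help on interference and multiple access channels built from nonlocal games [16, 10]. Yao and Jafar obtained gains when a channel state is known causally at the senders [19], including gains exponential in the number of entangled senders [20]. They also obtained a factor approaching $K$ for broadcast channels, using no-signalling resources stronger than entanglement [21, 22]. To our knowledge, it was not known whether trans entanglement enlarges the capacity region of any classical interference channel.

In this paper we find the largest possible gain. All our channels are classical, discrete and memoryless, with no feedback and no state information at the senders.

1. Allow independent bipartite cis states, and trans states between users adjacent in a graph $\Gamma$. The capacity region then grows by a factor of at most the fractional chromatic number $\chi_f(\Gamma)$. For every $\Gamma$, some channels come arbitrarily close to this factor (Theorems 1, 2 and 4). In particular, cis entanglement alone never helps.

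2. No entangled state multiplies the sum capacity by more than $K$, and trans entanglement alone comes arbitrarily close to $K$ on suitable channels (Theorems 1, 2 and 3). On these channels it removes the interference completely. Every shared state without trans correlations leaves the users with essentially the rates of time sharing.

The idea is to cancel interference without decoding it. A sender attaches to its data a *tag*, which lists its answers to many magic square games [11, 14, 2] whose questions depend on the data. The channel reads a random part of the tag, which we call a *key*. It hashes the key and adds the result to another user's signal. An entangled receiver can compute the key and subtract its hash.

Two obstacles stand between this idea and an optimal gain.

First, the channel must tell the receiver what to measure. This leaks information about the interfering data, which a classical receiver could exploit. We therefore need the damage to a classical receiver to be far larger than the leak. Lemma 2 provides this. At the price of a one-bit leak, the key carries a constant fraction of the entropy of the data, up to an additive constant, however the tags are chosen. The construction uses all possible assignments of questions to data, in the spirit of the long code [3].

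Second, tags give classical senders private side channels to the unintended receivers. We neutralise these by nesting the tags.

We also borrow two ideas. Random coefficients known only to the receiver, analysed by counting collisions, come from the aligned image sets method of Davoodi and Jafar [7]. Yao and Jafar's no-signalling example [21] likewise sets such fading against nonlocal correlations.

### 1.1 Organisation of the paper

Section 2 collects standard facts. Section 3 proves the entropy inequalities for keys. Section 4 defines the model, bounds the gain on every channel, and presents our channels with their inner bound. Section 5 proves the matching outer bounds. Section 6 lists open problems.

## 2 Preliminaries

All sets are finite, all Hilbert spaces are finite dimensional, and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $X^n=(X(1),\dots,X(n))$. For $\gamma\subseteq[n]$, $X_\gamma$ is the restriction of $X^n$ to $\gamma$.

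Systems are *independent* if their joint state is a tensor product. We use the chain rule and data processing freely. For classical $Z$ and any system $T$, we have $0\le H(Z|T)\le H(Z)$. *Gibbs' inequality* states that $H(Z)\le\mathbf E\log(1/Q(Z))$ for every subprobability distribution $Q$.

The *magic square* has nine cells and six *lines*, namely three rows and three columns. A *filling* of a line assigns bits to its three cells, with even parity for a row and odd parity for a column. Summing all nine bits shows that no assignment to the square fills all six lines.

**Fact 1** ([11, 14, 2]). *There are two-qubit binary observables $O_v$, one for each cell $v$, that commute along every line and have the following property. Suppose Alice and Bob share two EPR pairs, Alice measures the three observables of a line, and Bob measures any subset of them. Then Alice obtains a filling of that line, and Bob's bits agree with hers.*

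The next fact is monotonicity of the sandwiched Rényi divergence in its order.

**Fact 2** ([12]). *Let $\sum_z|z\rangle\langle z|^Z\otimes\rho_z^T$ be a state and let $\sigma=\sum_z\rho_z$. Put $\langle\rho,\rho'\rangle=\mathrm{Tr}[\sigma^{-1/2}\rho\,\sigma^{-1/2}\rho']$. Then $H(Z|T)\ge-\log\sum_z\langle\rho_z,\rho_z\rangle$.*

Note that $\langle\rho,\rho'\rangle\ge0$ for positive semidefinite operators, and that $\langle\sigma,\sigma\rangle=1$.

For a graph $\Gamma$ on $[K]$, let $\mathrm{STAB}(\Gamma)$ be the convex hull of the indicator vectors of its independent sets. The *fractional chromatic number* [17] is given by
$$1/\chi_f(\Gamma)=\max_{p\in\mathrm{STAB}(\Gamma)}\min_jp_j .$$
It equals $1$ for the empty graph and $K$ for the complete graph.

## 3 The key entropy lemma

**Definition 1.** Let $\mathcal U$ be a finite set. A *labelling* is a map $g$ from $\mathcal U$ to the six lines. A *tag* for $u\in\mathcal U$ is a family $a=(a_g)$, indexed by all labellings, where $a_g$ is a filling of the line $g(u)$. Let $\mathcal U^+$ be the set of such pairs $w=(u,a)$. We call $u$ the *base point* of $w$.

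For $S\subseteq\mathcal U$, let $D(S)$ be the set of pairs $(g,v)$ such that the cell $v$ lies on $g(s)$ for every $s\in S$. The *key* of $w$ at $S$ is
$$\kappa_S(w)=\begin{cases}(a_g(v))_{(g,v)\in D(S)}&\text{if }u\in S,\\ \bot&\text{otherwise.}\end{cases}$$

Enlarging $S$ shrinks $D(S)$. Hence
$$S\subseteq S'\ \text{ and }\ \kappa_S(w)=\kappa_S(w')\ne\bot\quad\Longrightarrow\quad\kappa_{S'}(w)=\kappa_{S'}(w').\tag{1}$$

**Lemma 1** (Entanglement predicts keys). *Suppose Alice and Bob share two EPR pairs for every labelling of $\mathcal U$. Given $u$, Alice can produce a tag $a$ with the following property. Given only a list of sets that all contain $u$, Bob can compute $\kappa_S(u,a)$ with certainty for every $S$ in the list.*

**Proof:** On the pairs indexed by $g$, Alice measures the line $g(u)$ and calls the outcome $a_g$. On the same pairs, Bob measures every $O_v$ with $(g,v)\in D(S)$ for some listed $S$. All these cells lie on $g(u)$, so Fact 1 applies. $\square$

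A *random subset* of $\mathcal U$ will always contain each element independently with probability $1/3$.

**Lemma 2** (Key entropy lemma). *Let $W$ be any random element of $\mathcal U^+$, with base point $U$. Let $S$ be a random subset independent of $W$. Then*
$$H(\kappa_S(W)\mid S)\ge\frac{H(U)-54}{216}.$$

**Proof:** Let $P$ be the law of $U$. Put $\pi=(\sum_uP(u)^2)^{1/2}$ and $H_2(U)=-2\log\pi$. We first show that
$$H(\kappa_S(W)\mid S)\ge\frac{H_2(U)-24}{108}.\tag{2}$$
We may assume $H_2(U)>24$. Put $m=\lfloor(4\pi)^{-1/3}\rfloor$. Then $m\ge10$ and $\log(m/5)\ge H_2(U)/6-4$.

For fixed $S$ and $w$, let $\mu(S,w)=\Pr[\kappa_S(W)=\kappa_S(w)]$. Keeping only the contribution of the event $U\in S$, we get
$$H(\kappa_S(W)\mid S)=\mathbf E\log\frac1{\mu(S,W)}\ge\frac h3,\qquad h:=\mathbf E\log\frac1{\mu(S\cup\{U\},W)}.$$

**Three partitions:** Take independent copies $W_1,\dots,W_m$ of $W$. Let $\Lambda=\{U_1,\dots,U_m\}$ be the set of their base points. Independently, put each element of $\mathcal U$ into one of $\Omega_1,\Omega_2,\Omega_3$ uniformly at random. Each $\Omega_b$ is then a random subset.

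Let $\Pi_b$ be the partition of $[m]$ according to the value of $\kappa_{\Omega_b\cup\Lambda}(W_k)$. Let $H(\Pi_b)$ be the entropy of the block containing a uniformly random index.

Condition on $\Omega_b$ and $W_1$, and put $\mu=\mu(\Omega_b\cup\{U_1\},W_1)$. By (1), the block containing $1$ has size at least $1+J$, where $J$ is binomial with parameters $m-1$ and $\mu$. We have
$$\mathbf E\,\frac m{1+J}=\frac{1-(1-\mu)^m}{\mu}\le\frac1\mu .$$
Symmetry among the indices and Jensen's inequality now give
$$\mathbf E\,H(\Pi_b)\le h.\tag{3}$$

**Stability:** Let $\Omega$ be a random subset. The mass $P(\Omega)$ has mean $1/3$ and variance $2\pi^2/9$. Inserting an independent sample from $P$ into $\Omega$ multiplies its law by the density $3P(\Omega)$. Deleting such a sample multiplies it by $\frac32(1-P(\Omega))$.

By Cauchy–Schwarz, these operations move the law of $\Omega$ by total variation distance at most $\pi/\sqrt2$ and $\pi/(2\sqrt2)$ respectively. The two bounds sum to less than $4\pi/3$. By the triangle inequality and data processing, repeating an operation $m-2$ times moves the law by at most $m-2$ times its bound.

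For $k\ne l$, let $\mathcal E_{kl}$ be the family of sets $S$ such that $W_k$ and $W_l$ have the same key at $S\cup\{U_k,U_l\}$. By (1), this family is closed under supersets. Membership in it does not depend on whether $S$ contains $U_k$ or $U_l$. Conditioning on $W_k$ and $W_l$, we therefore obtain
$$\Pr[\Omega_b\cup\Lambda\in\mathcal E_{kl},\ \Omega_b\setminus\Lambda\notin\mathcal E_{kl}]
=\Pr[\Omega_b\cup\Lambda\in\mathcal E_{kl}]-\Pr[\Omega_b\setminus\Lambda\in\mathcal E_{kl}]\le\tfrac43(m-2)\pi .$$

Call an outcome *good* if the $U_k$ are distinct and none of these $3\binom m2$ events occurs. The probability that an outcome is not good is at most
$$\binom m2\left(\pi^2+4(m-2)\pi\right)\le2m^3\pi\le\frac12 .$$

**The magic square obstruction:** Fix a good outcome. Suppose six indices lie in one block of each of $\Pi_1,\Pi_2,\Pi_3$. Name the corresponding six elements $w_c=(u_c,a^c)$, where $c$ ranges over the lines.

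Define a labelling $g$ by $g(u_c)=c$, and by sending every other element of $\Omega_b$ to row $b$. Let $v$ be the cell where row $b$ meets a column $c$. By goodness, $w_{\text{row }b}$ and $w_c$ have the same key at
$$S=(\Omega_b\setminus\Lambda)\cup\{u_{\text{row }b},u_c\}.$$
Every element of $S$ is labelled by row $b$ or by column $c$, so $(g,v)\in D(S)$. Thus $a^{\text{row }b}_g(v)=a^c_g(v)$.

This holds for all nine cells. The six fillings $a^c_g$ therefore come from one assignment to the square, which is impossible.

So on a good outcome, every block of the common refinement of the three partitions has at most five elements. By subadditivity of entropy, $\sum_bH(\Pi_b)\ge\log(m/5)$. Together with (3), this gives $3h\ge\frac12\log(m/5)$, which proves (2).

**Shannon entropy:** Let $V=\lfloor-\log P(U)\rfloor$. Given $V=e$, the probabilities of the possible values of $U$ differ by at most a factor of two. Hence $H_2(U|V=e)\ge H(U|V=e)-1$.

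Gibbs' inequality with $Q(e)=(1-2^{-1/2})2^{-e/2}$ gives $H(V)\le H(U)/2+2$. Applying (2) conditioned on each value of $V$, we conclude that
$$H(\kappa_S(W)\mid S)\ge\frac{H(U)-H(V)-25}{108}\ge\frac{H(U)-54}{216}.\qquad\square$$

We next take several keys and hash them.

**Definition 2.** Fix integers $K,L\ge2$ and sets $\mathcal U_1,\dots,\mathcal U_k$ with $k\le K$. Put $q=2^L$ and $r=\lceil150K\log L\rceil$. An *$L$-probe* $G$ consists of:

- independent random subsets $S_{i,s}\subseteq\mathcal U_i$, for $i\in[k]$ and $s\in[r]$;
- an independent, uniformly random function $F$ from lists of $kr$ keys to $\mathbb Z_q$.

For $w\in\mathcal U_1^+\times\dots\times\mathcal U_k^+$, the *key list* is $\kappa=(\kappa_{S_{i,s}}(w_i))_{i,s}$ and the *noise* is $F(\kappa)$.

In the next two lemmas, $W^n$ is an arbitrarily distributed sequence in $\mathcal U_1^+\times\dots\times\mathcal U_k^+$. The probes $G(1),\dots,G(n)$ are independent of one another and of $W^n$. We write $N(t)$ for the noise of $W(t)$ under $G(t)$.

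**Lemma 3** (Noise dominates functions of the base points). *For each $t$, let $Z(t)\in\mathbb Z_q$ be a function of the base points of $W(t)$. Then*
$$H(N^n|G^n)\ge H(Z^n)-n(54K+2).$$

**Proof:** First let $n=1$. For each value $z$, sample in advance an element $w(z)$ from the law of $W$ given $Z=z$. Then $w(Z)$ has the law of $W$. Conditioning on the table $w(\cdot)$ leaves $H(Z)$ unchanged and can only decrease $H(N|G)$. So we may assume that $W$ is a function of $Z$.

Reveal the sets and keys in $r$ rounds, round $s$ consisting of those with second index $s$. Let $e_s$ be the conditional entropy of $Z$ after round $s$.

Condition on any transcript of the earlier rounds. The base points determine $Z$, so one of them has at least a fraction $1/K$ of the remaining entropy of $Z$. The next key of that component is a function of $Z$ and a fresh random subset. Lemma 2 therefore gives
$$e_{s+1}\le e_s-\frac{e_s/K-54}{216}.$$
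It follows that
$$e_r-54K\le\Big(1-\frac1{216K}\Big)^rL\le1.$$
Given the sets, the key list thus has entropy at least $H(Z)-54K-1$.

For fixed sets, the key list takes at most $q$ values. The expected number of them with the same hash as the true one is at most $2$. By Jensen's inequality, hashing loses at most one bit. This proves the case $n=1$.

For general $n$, put $\Psi_t=H(N^t,Z(t+1),\dots,Z(n)\mid G^t)$. Then
$$\Psi_t-\Psi_{t-1}=H(N(t)\mid G(t),V)-H(Z(t)\mid V),$$
where $V=(N^{t-1},G^{t-1},Z(t+1),\dots,Z(n))$. The probe $G(t)$ is independent of $(V,W(t))$. Apply the case $n=1$ conditioned on each value of $V$, and sum over $t$. $\square$

The last lemma is a form of leftover hashing [15] in which each coordinate is hashed separately. It will let us allow entanglement among the senders.

**Lemma 4** (Noise cannot be precancelled). *Let $X^n\in\mathbb Z_q^n$ be classical and let $T$ be quantum. Suppose $T$ is independent of $W^n$, and $G^n$ is independent of $(W^n,X^n,T)$. Then*
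$$H(X^n+N^n\mid G^nT)\ge H(N^n|G^n)-n-\log(2nL+2).$$

**Proof:** Fix all the random subsets, and let $F=(F_1,\dots,F_n)$ be the hash functions. Let $P$ be the law of the sequence $\kappa$ of $n$ key lists. Let $d(\kappa,\kappa')$ count the times at which two such sequences differ. Put
$$c(\kappa)=\sum_{\kappa'}P(\kappa')q^{-d(\kappa,\kappa')}\in[q^{-n},1].$$

For fixed $F$, consider the probability distribution
$$Q(z^n)=\sum_{\kappa'}P(\kappa')\prod_t\frac{\mathbf 1[z(t)=F_t(\kappa'(t))]+1/q}2 .$$
It satisfies $Q(N^n)\ge2^{-n}c(\kappa)$. Gibbs' inequality gives
$$H(N^n|F)\le n+\mathbf E\log(1/c(\kappa)).\tag{4}$$

Let $V=\lfloor\log(1/c(\kappa))\rfloor\in\{0,\dots,nL\}$. Condition on $V=e$, an event of probability $p_e$, and let $P_e$ be the resulting law of $\kappa$. Let $\rho_{\kappa,x}$ be the subnormalised state of $T$ for given values $\kappa$ and $X^n=x$. By independence, $\sum_x\rho_{\kappa,x}=P_e(\kappa)\sigma$, where $\sigma$ is the state of $T$.

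Two pairs $(\kappa,x)$ and $(\kappa',x')$ give the same value of $X^n+N^n$ with probability at most $q^{-d(\kappa,\kappa')}$ over $F$. The expectation of the sum in Fact 2 is therefore at most
$$\sum_{\kappa,x,\kappa',x'}q^{-d(\kappa,\kappa')}\langle\rho_{\kappa,x},\rho_{\kappa',x'}\rangle
=\sum_{\kappa,\kappa'}q^{-d(\kappa,\kappa')}P_e(\kappa)P_e(\kappa')\le\frac{2^{-e}}{p_e}.$$
Fact 2 and Jensen's inequality yield
$$H(X^n+N^n\mid FT)\ge\mathbf EV-H(V)\ge\mathbf E\log(1/c(\kappa))-1-\log(nL+1).$$
Combine this with (4) and average over the subsets. $\square$

## 4 Interference channel

A classical interference channel with $K\ge2$ users is a conditional distribution $p(y_1,\dots,y_K|w_1,\dots,w_K)$, used memorylessly.

In a code of length $n$, the messages $M_j\in[2^{nR_j}]$ are uniform and independent. The $2K$ parties share a state that does not depend on the messages. Sender $A_i$ obtains its input $W_i^n$ by a measurement of its share that depends on $M_i$. Receiver $B_j$ guesses $M_j$ by a measurement of its share $T_j$ that depends on $Y_j^n$. The error $\epsilon$ is the probability that some guess is wrong.

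A *capacity region* is the closure of the set of rate vectors achievable with $\epsilon\to0$. Its *sum capacity* is the largest value of $\sum_jR_j$ on it. We consider four regions, according to the states allowed.

- $\mathcal C$: no shared state.
- $\mathcal C_\Gamma$, for a graph $\Gamma$ on $[K]$: tensor products of bipartite states, one for each pair $(A_i,B_j)$ such that $i=j$ or $\{i,j\}$ is an edge.
- $\mathcal C_{\rm tf}$: *trans-free* states, in which each $T_j$ is independent of the joint share of the senders $A_i$ with $i\ne j$.
- $\mathcal C_{\rm ent}$: arbitrary states.

For example, take the tensor product of cis states, any state of all the senders, and any state of all the receivers. This state is trans-free.

Randomness shared by all parties may be added to any class. It can be fixed to its best value without increasing $\epsilon$, so we ignore it.

Fano's inequality and data processing show that every code satisfies
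$$(1-\epsilon)nR_j-1\le I(M_j:Y_j^nT_j).\tag{5}$$
We also need the inner bound obtained by treating interference as noise.

**Fact 3** ([1, 8]). *If $W_1^n,\dots,W_K^n$ are independent given a random variable $Q$, then the rates $R_j=\frac1nI(W_j^n:Y_j^n|Q)$ lie in $\mathcal C$.*

We first bound the gain on an arbitrary channel.

**Theorem 1** (Limits on the gain). *Every classical interference channel satisfies $\mathcal C_\Gamma\subseteq\chi_f(\Gamma)\,\mathcal C$ and $\mathcal C_{\rm ent}\subseteq K\mathcal C$.*

**Proof:** For the first claim, let $\mathcal I$ be an independent set of $\Gamma$. For the second, let $\mathcal I$ be a singleton. Given a code, let $Q$ consist of the inputs of all senders outside $\mathcal I$, and let $j\in\mathcal I$.

By no-signalling, $M_j$ is independent of $(T_j,Q)$. Given $Q$, the inputs of the senders in $\mathcal I$ are independent, and $(M_j,T_j,W_j^n)$ is independent of the other inputs in $\mathcal I$. These two assertions are trivial for a singleton. For an independent set they hold because different senders act on independent states, and $B_j$ shares no state with any other sender in $\mathcal I$.

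Given $Q$, we thus have the Markov chain $(M_j,T_j)-W_j^n-Y_j^n$. Hence
$$I(M_j:Y_j^nT_j)\le I(M_j:Y_j^n|T_jQ)\le I(M_jT_j:Y_j^n|Q)\le I(W_j^n:Y_j^n|Q).$$
By (5) and Fact 3, an assisted rate vector lies in $\mathcal C$ once its coordinates outside $\mathcal I$ are set to zero. Time sharing over the sets $\mathcal I$ proves both claims. $\square$

We now construct the channels that attain these limits.

**Definition 3.** Fix a graph $\Gamma$ on $[K]$ and integers $L_1,\dots,L_K\ge2$. Let $P_j$ be the set of neighbours $i$ of $j$ with $i<j$. Put $\mathcal U_{i,i}=\mathbb Z_{2^{L_i}}$, and for $j>i$ put
$$\mathcal U_{i,j}=\begin{cases}\mathcal U_{i,j-1}^+&\text{if }i\in P_j,\\ \mathcal U_{i,j-1}&\text{otherwise.}\end{cases}$$

In the channel $\mathfrak C(\Gamma;L_1,\dots,L_K)$, sender $A_i$ inputs $W_i\in\mathcal U_{i,K}$. Removing the outer tags one at a time gives elements $W_{i,j}\in\mathcal U_{i,j}$. We call $X_i=W_{i,i}$ the *data symbol*.

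For each $j$, the channel draws an independent $L_j$-probe $G_j$ for the sets $(\mathcal U_{i,j-1})_{i\in P_j}$. Let $N_j$ be the noise of $(W_{i,j})_{i\in P_j}$ under $G_j$. Let $\Phi_j$ record which keys in the key list equal $\bot$. Receiver $B_j$ obtains
$$Y_j=(G_j,\Phi_j,Z_j),\qquad Z_j=X_j+N_j\bmod2^{L_j}.$$
The string $\Phi_j$ has $|P_j|\,r_j$ bits, where $r_j=\lceil150K\log L_j\rceil$.

**Theorem 2** (One-shot interference cancellation). *Suppose $A_i$ and $B_j$ share sufficiently many EPR pairs whenever $i\in P_j$. Then in one use of $\mathfrak C(\Gamma;L_1,\dots,L_K)$, every user $j$ can simultaneously send $L_j$ bits with zero error. In particular, $(L_1,\dots,L_K)\in\mathcal C_\Gamma$.*

**Proof:**

**Encoding:** Sender $A_i$ sets $X_i=M_i$. It goes through the indices $j$ with $i\in P_j$ in increasing order. For each one it tags $W_{i,j-1}$ as in Lemma 1, using the pairs shared with $B_j$, and so obtains $W_{i,j}$.

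**Decoding:** For each $i\in P_j$, receiver $B_j$ learns from $(G_j,\Phi_j)$ which sets of its probe contain $W_{i,j-1}$. It computes the keys at these sets by Lemma 1. All other keys equal $\bot$. It hashes the key list to get $N_j$ and outputs $Z_j-N_j$.

**Error probability:** Different pairs $(i,j)$ use disjoint EPR pairs, so all the applications of Lemma 1 succeed with certainty. $\square$

## 5 Outer bounds

We begin with the sum capacity.

**Theorem 3** (Sum capacity without trans entanglement). *Let $\Gamma$ be complete and let $L_1=\dots=L_K=L\ge2$. For the channel of Definition 3, every $R\in\mathcal C_{\rm tf}$ satisfies*
$$\sum_jR_j\le L+75K^3\log L.$$

**Proof:** Consider a code with a trans-free state. Then $T_j$ is independent of the collection of all messages and all inputs $W_i^n$ with $i<j$. Write $r=\lceil150K\log L\rceil$, and put
$$a_j=H(Z_j^n\mid G_j^nM_{>j}),\qquad b_j=H(Z_j^n\mid G_j^nT_jM_{\ge j}).$$
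The message $M_j$ is independent of $(G_j^n,T_j,M_{>j})$. So (5) gives
$$(1-\epsilon)nR_j-1\le I(M_j:Z_j^n\Phi_j^n\mid G_j^nT_jM_{>j})\le a_j-b_j+n(j-1)r.\tag{6}$$

Let $j\ge2$. Fix the values of $M_{\ge j}$ and of $G_{j-1}^n$. The latter is independent of all the systems appearing in $b_j$.

Now $Z_{j-1}(t)$ is a function of $(W_{i,j-1}(t))_{i<j}$. Because the tags are nested, these are exactly the base points of the elements $(W_{i,j}(t))_{i<j}$ that produce $N_j(t)$. Apply Lemma 4 and then Lemma 3, and average over the fixed values. This gives
$$b_j\ge a_{j-1}-n(54K+3)-\log(2nL+2).$$

Also $b_1\ge0$ and $a_K\le nL$. Summing (6) over $j$, the entropies telescope. In the limit,
$$\sum_jR_j\le L+(K-1)(54K+3)+\binom K2r\le L+75K^3\log L.\qquad\square$$

**Remark:** The same proof works if the senders pool all their messages and encode jointly, provided they share no entanglement with the receivers. For large $L$, trans entanglement on this channel thus beats unlimited cooperation among the senders by a factor close to $K$.

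For a general graph we give the users very different scales. A user that is active at time $t$ then jams all its neighbours of smaller scale at that time.

**Theorem 4** (Unassisted users must schedule independent sets). *Fix a graph $\Gamma$ on $[K]$ and $\xi>0$. Let $L_j=\ell^{2(K-j+1)}$, where $\ell$ is a sufficiently large integer. For the channel of Definition 3 and every $R\in\mathcal C$, there is $p\in\mathrm{STAB}(\Gamma)$ such that $R_j\le(p_j+\xi)L_j$ for all $j$.*

**Proof:** Assume $\ell\ge K$ and put $\theta_j=L_j/\ell$. Then $\theta_i\ge\ell L_j$ for $i<j$. Fix an unassisted code. Its inputs are independent across senders.

**Extracting a schedule:** We define random sets $\alpha_1,\dots,\alpha_K\subseteq[n]$ of *active* times in order. Given the earlier sets, let $\beta_j=\bigcup_{i\in P_j}\alpha_i$ be the *blocked* times of user $j$. Let $\gamma_j=[n]\setminus\beta_j$ be its *free* times.

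For $t\in\gamma_j$, let $2^{-s_j(t)}$ be the conditional probability of the observed $X_j(t)$ given the observed symbols of $X_j^n$ at earlier free times. This probability is computed from the law of $X_j^n$, which is independent of $\alpha_{<j}$. Put
$$\alpha_j=\{t\in\gamma_j:s_j(t)>\theta_j\}.$$

At each time the active users form an independent set. Hence $p_j=\mathbf E|\alpha_j|/n$ defines a point of $\mathrm{STAB}(\Gamma)$.

Let $\alpha=(\alpha_1,\dots,\alpha_K)$, so that $H(\alpha)\le Kn$. Fixing $\alpha$ imposes a separate condition on each sender's input. The inputs therefore remain independent given $\alpha$.

**Free times:** Fix $j$, and drop the subscript $j$ from $X,Y,Z,N,G,\beta,\gamma$. By (5),
$$(1-\epsilon)nR_j-1\le I(X^n:Y^n)\le Kn+Kr_jn+I(X^n:Z^n\mid G^n\alpha).\tag{7}$$
Given $\alpha$, the data $X^n$ are independent of $(N^n,G^n)$. Given $X_\gamma$, observing $Z_\gamma$ is the same as observing $N_\gamma$. The chain rule thus gives
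$$I(X^n:Z^n\mid G^n\alpha)\le H(X_\gamma|\alpha)+L_j\mathbf E|\beta|-H(N_\beta\mid N_\gamma G^n\alpha).\tag{8}$$
At a free time that is not active, the symbol has at most $2^{\theta_j}$ possible values given the earlier free symbols. Hence
$$H(X_\gamma|\alpha)\le n(L_jp_j+\theta_j).\tag{9}$$

**Active interferers stay unpredictable:** Let $V_t=(\alpha,(N(t'),G(t'))_{t'\ne t})$. For $i\in P_j$, call a value of $X_i(t)$ *heavy* if its conditional probability given $V_t$ exceeds $2^{-L_j}$. There are fewer than $2^{L_j}$ heavy values. Let $\delta_i$ be the set of $t\in\alpha_i$ at which $X_i(t)$ is heavy.

Given $(\alpha,N^n,G^n)$, predict the symbols of $X_{i,\gamma_i}$ in order. At each time use the equal mixture of two subprobability distributions. One is the conditional law defining $s_i(t)$. The other gives weight $2^{-L_j}$ to each heavy value. Gibbs' inequality yields
$$H(X_{i,\gamma_i}\mid\alpha N^nG^n)\le n+\mathbf E\sum_{t\in\gamma_i}s_i(t)-(\theta_i-L_j)\,\mathbf E|\delta_i|.$$

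The middle term equals $H(X_{i,\gamma_i}|\alpha_{<i})$. It exceeds the left hand side by at most $n(K+L_j)$, because $G^n$ is independent of the inputs and $H(\alpha N^n)\le n(K+L_j)$. Therefore
$$\mathbf E|\delta_i|\le\frac{n(L_j+K+1)}{(\ell-1)L_j}\le\frac{2n}{\ell-1}.\tag{10}$$

**Blocked times:** Fix a value $v$ of $V_t$ for which $t\in\beta$. Choose $i\in P_j$ with $t\in\alpha_i$. Let $\eta$ be the conditional probability that $X_i(t)$ is heavy.

Distribute the values that are not heavy among $2^{L_j}$ bins, always using the bin of least current mass. Each bin receives mass at most $2^{1-L_j}$. Place the heavy values arbitrarily.

The bin of $X_i(t)$, together with the indicator of heaviness, has entropy at least $(1-\eta)(L_j-1)$. So the bin alone has entropy at least $(1-\eta)L_j-2$.

The bin is a function of the base point of $W_{i,j}(t)$. Also $G(t)$ is independent of $V_t$ and the inputs taken together. Lemma 3 with $n=1$ gives
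$$H(N(t)\mid G(t),V_t=v)\ge(1-\eta)L_j-54K-4.$$
Expand $H(N_\beta\mid N_\gamma G^n\alpha)$ by the chain rule, and enlarge the conditioning in each term to $(G(t),V_t)$. We obtain
$$H(N_\beta\mid N_\gamma G^n\alpha)\ge L_j\mathbf E|\beta|-L_j\sum_{i\in P_j}\mathbf E|\delta_i|-n(54K+4).\tag{11}$$

Combining (7)–(11),
$$\frac{(1-\epsilon)R_j-1/n}{L_j}\le p_j+\frac1\ell+\frac{2K}{\ell-1}+\frac{K(r_j+57)}{L_j}.$$
For large $\ell$, the last three terms total at most $\xi$, for every $j$ and every code. Compactness of $\mathrm{STAB}(\Gamma)$ lets us pass to the limit. $\square$

We can now state the optimal gains.

**Corollary 1.** *Fix $K\ge2$.*

1. *For every graph $\Gamma$ on $[K]$, the least $\lambda$ such that $\mathcal C_\Gamma\subseteq\lambda\mathcal C$ for all classical $K$-user interference channels is $\chi_f(\Gamma)$.*
2. *Over such channels with positive sum capacity, the supremum of the ratio of entanglement assisted to unassisted sum capacity is $K$. It is approached using only trans EPR pairs.*

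**Proof:** The upper bounds are Theorem 1.

For the first claim, apply the inclusion to the channel of Theorem 4. By Theorem 2, $(L_1,\dots,L_K)/\lambda\in\mathcal C$. Theorem 4 then gives $1/\lambda\le1/\chi_f(\Gamma)+\xi$, and $\xi>0$ is arbitrary.

For the second claim, Theorems 2 and 3 give a ratio of at least $KL/(L+75K^3\log L)$. This tends to $K$ as $L\to\infty$. $\square$

**Remark:** The channel of Theorem 3 can be placed on a largest clique of $\Gamma$. So the largest gain in sum capacity under $\mathcal C_\Gamma$ lies between the clique number of $\Gamma$ and $\chi_f(\Gamma)$. The two coincide for perfect graphs [5], but we have not determined this gain for other graphs.

## 6 Conclusions

On classical interference channels, the two kinds of entanglement distinguished in [18] lie at opposite extremes. Cis entanglement alone never enlarges the capacity region. Trans entanglement alone can approach the largest gain available from any quantum state. When it is restricted to a graph, the largest gain in the region is exactly the fractional chromatic number. The gain comes from receivers that compute the interference they suffer without decoding the messages that cause it.

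Our channels are designed to be extremal. Since $|\mathcal U^+|=|\mathcal U|\cdot4^{6^{|\mathcal U|}}$, the alphabets and the number of EPR pairs for the complete graph grow as towers whose height is linear in $K$. It remains open how large the gain can be with small alphabets, or with limited or noisy entanglement. We also do not know whether trans entanglement helps on Gaussian interference channels.

For quantum channels, cis entanglement is already useful through dense coding [13]. How best to use it for the common parts of the messages, as asked in [18], is not settled by our results.
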